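# poolBH: Finite-Sample FDR Control for Substitutable, Size-Monotone Competitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a candidate is hired, placed at a school, or admitted to a diverse shortlist depends on the rest of its pool. Conformal selection has recently been extended to one such target, top-$k$ membership. We treat every competition in which a new candidate never rescues a loser and never reduces the number of winners. This class includes greedy matroid selection, optimal assignment and stable matching. Our main tool is a ballot inequality. With $m$ test items and $n>m$ exchangeable calibration items, the probability that test losers outnumber calibration losers by $s$ above some score cutoff is at most $2(m/n)^s$, whatever the competition. The resulting procedure, poolBH, controls the false discovery rate (FDR) in finite samples from one calibration pool. For iid data, at most $k$ winners and $n\ge m$, its randomized version has power within $O(\sqrt{\log k/k})$ of the best valid score cutoff. We also determine when a smaller calibration pool suffices. For greedy selection in $b$-fold matroid unions, with iid data, $k\to\infty$ and $k/m\to0$, the minimax power loss vanishes if and only if $(m-n)_+/(nb)\to0$. Top-$k$ selection has $b=k$. A general matroid has $b=1$ and can require a calibration pool asymptotically as large as the test pool.

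## 1 Introduction

Screening is often a forecast of who will win a competition. A laboratory wants the best compounds, with a limited number from each scaffold. An employer wants the applicants who would be hired once positions are assigned optimally. A school district wants to know who will obtain a place. In each case a model scores the candidates before their outcomes are known, and a shortlist is useful only if few of its members turn out to lose.

Conformal selection controls the FDR of such a shortlist when each candidate's label depends on that candidate alone (Jin & Candès, 2023). Anonymous (2027) took a first step toward pool-dependent labels, for top-$k$ membership. Their crBH procedure projects calibration ranks to the test scale and is asymptotically valid under a boundary condition. A separate certificate gives finite-sample validity. Both constructions use the fact that one order statistic separates winners from losers. The competitions above have no such threshold, and one arrival can displace a candidate through a long chain of reassignments.

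This leaves two questions. Which competitions can be calibrated from a single past pool? And when may that pool be smaller than the test pool?

For the first question, two axioms from matching theory are sufficient: substitutability and size monotonicity. Under them, false discoveries satisfy the same sharp gambler's-ruin bound as for fixed labels. For the second question, we find the exact threshold within a family of targets that runs from top-$k$ selection to arbitrary matroids.

Our contributions are the following.

- **A ballot inequality** for every substitutable, size-monotone rule. It holds at all score cutoffs simultaneously and does not depend on the number of winners (Theorem 3).
- **Finite-sample FDR control** under exchangeability for all such rules. A bound on the number of winners is needed only when $n\le m$. The procedure, poolBH, rests on a projection between pools of different sizes (Theorems 4 and 6).
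- **A nonasymptotic power bound** for iid data, with no margin or boundary condition (Theorem 7).
- **A sharp calibration threshold.** For $b$-fold matroid unions with $k\to\infty$ and $k/m\to0$, oracle power is uniformly attainable exactly when $(m-n)_+/(nb)\to0$ (Theorem 8). Without size monotonicity it can be unattainable at every bounded ratio $n/m$ (Proposition 9).

## 2 Related Work

**Conformal selection and ranking.** Bates et al. (2023) and Jin & Candès (2023) control the FDR for item-wise hypotheses. Simultaneous bounds in item-wise settings are given by Katsevich & Ramdas (2020), Gazin et al. (2024) and Song et al. (2026). Fermanian et al. (2025) and Liao et al. (2026) study prediction sets for ranks. The closest work is Anonymous (2027), from which we take the formulation of pool-dependent nulls and the idea of projecting between pool sizes. Our slack $D$ plays the role of their overshoot bound. Conformal risk control (Angelopoulos, 2026) can treat each pool as one observation, but then needs many pools.

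**Concentration for monotone functions.** At a single cutoff, bounds like ours are known. The bad event is then an $s$-intersecting family, so the random-walk bound of Frankl (1978) applies. Alon et al. (2025) prove a dimension-free inequality comparing a monotone Lipschitz function at two sampling rates. Our inequality is uniform over cutoffs and keeps the random-walk constant. The idea of deriving maximal inequalities from positive association is due to Newman & Wright (1982); see also Ming et al. (2026). We combine it with an interpolation in the sampling rate.

**Choice rules and matroids.** The two axioms are those of Alkan (2002) and Hatfield & Milgrom (2005). Random sampling of matroid unions goes back to Karger (1998), and Gujjar et al. (2025) use it with an error logarithmic in the ground set. Lemma 10 is a correlation-gap estimate in the spirit of Chekuri et al. (2024). Our lower bound uses elementary split matroids (Bérczi et al., 2023) and borrows from Balcan & Harvey (2018) the idea of hiding information in a family of low-rank sets.

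## 3 Problem Setup

An item is a pair $(X,Y)$ of features and outcomes. Outcomes may be numbers, vectors or preference lists. Each item carries independent uniform labels that break ties in outcomes and scores. We have a calibration pool $B$ of $n$ items and a test pool $A$ of $m$ items whose outcomes are unobserved.

**Assumption 1 (Exchangeability).** The $n+m$ items are jointly exchangeable. The score $S(X)$ is fixed, or trained on independent data on which we condition.

A *choice rule* is a measurable map sending each finite pool $I$ to its winners $C(I)\subseteq I$. Its losers are $\bar C(I)=I\setminus C(I)$.

**Definition 1 (Regular rule).** A choice rule is *regular* if, whenever $I\subseteq I'$,

$$\bar C(I)\subseteq\bar C(I')\quad\text{(substitutability)},\qquad |C(I)|\le|C(I')|\quad\text{(size monotonicity)}.$$

Equivalently, adding one item keeps every old loser a loser and creates at most one new loser. There are three main examples.

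- *Greedy matroid selection.* Scan the items in decreasing outcome order, and keep each one that preserves independence. An item loses exactly when better items span it. This covers top-$k$ selection, nested quotas and maximum-weight spanning forests.
- *Optimal assignment.* The winners are the items used by the maximum-value assignment to fixed positions, assumed unique. A new item changes it along one alternating path.
- *Stable matching.* The winners are the applicants placed by deferred acceptance at fixed institutions with capacities and strict priorities. A newcomer who proposes last starts one chain of rejections.

The *$h$-fold union* $\mathcal M^{(h)}$ of a matroid $\mathcal M$ is the matroid whose independent sets are the unions of $h$ independent sets of $\mathcal M$.

**Definition 2 (Targets of type $(b,r)$).** The target $C$ has type $(b,r)$ in either of two cases.

- **(G)** $b=1$, and $C$ is any regular rule with at most $r$ winners. Put $C_1=C$ and $C_0\equiv\varnothing$.
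- **(M)** $C=C_b$, where $C_h$ is greedy selection in $\mathcal M^{(h)}$ and $\mathcal M$ has rank at most $r$.

In both cases there are at most $k=br$ winners.

Top-$k$ selection has type $(k,1)$. Choosing the best $b$ items in each of $r$ groups has type $(b,r)$.

**Error and power.** For a selected set $\widehat{\mathcal S}\subseteq A$, define

$$\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal S}\cap\bar C(A)|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{Power}=\frac1k\,\mathbb E|\widehat{\mathcal S}\cap C(A)|.$$

For a cutoff $t$ on the tie-broken score, let $T_t$ be the set of items with score at least $t$, and put

$$R_t=|A\cap T_t|,\qquad V_t=|\bar C(A)\cap T_t|.$$

The benchmark $\mathrm{OPT}(\alpha)$ is the supremum of the power of $A\cap T_t$ over deterministic cutoffs with FDR at most $\alpha$. It is the power of an oracle that knows the population. Throughout, $\alpha\in(0,1)$.

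## 4 Method

### 4.1 A ballot inequality for regular rules

Split a finite set $U$ of items into $I$ and $U\setminus I$, and hold a separate competition in each part. The largest excess of losers is

$$\Gamma(I)=\max_t\Big\{|\bar C(I)\cap T_t|-|\bar C(U\setminus I)\cap T_t|\Big\}\ \ge 0 .$$

**Theorem 3 (Ballot inequality).** *Let $C$ be regular and let $s\ge1$ be an integer.*

*(a) If $I$ contains each item independently with probability $p\in(0,1/2)$, then*

$$\mathbb P(\Gamma\ge s)\le\Big(\frac p{1-p}\Big)^s .$$

*(b) If $|U|=\ell+n$ with $1\le\ell<n$, and $I$ is a uniform $\ell$-subset, then*

$$\mathbb P(\Gamma\ge s)\le2(\ell/n)^s .$$

When every item loses, $\Gamma$ is the maximum of a simple random walk, and (a) becomes an equality as $|U|\to\infty$. So no regular competition has a heavier worst-case tail than fixed labels. In the same example, the probability in (b) is $\binom{n+\ell}{\ell-s}/\binom{n+\ell}{\ell}$, so only the factor 2 is asymptotically slack.

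The classical proof uses a martingale in the score order. Here the label of the first item can depend on all later items. Appendix A therefore deforms $p$ continuously into $1-p$ and shows that a weighted crossing probability increases along the way.

### 4.2 The poolBH procedure

Theorem 3 compares the calibration pool with a smaller pool. To cover $n\le m$, we relate the test competition to a smaller competition on a subsample.

**Theorem 4 (Projection between pool sizes).** *Let $C$ have type $(b,r)$. Fix a pool $A$ of size $m$ and integers $1\le\ell\le m$ and $0\le h\le b$. Let $A'$ be a uniform $\ell$-subset of $A$, and let $H\sim\mathrm{Bin}(b,\ell/m)$. Then*

$$\mathbb E\,|C_h(A')\setminus C(A)|\le r\,\mathbb E(h-H)_+ , \tag{1}$$

$$\mathbb E\,|(C(A)\cap A')\setminus C_h(A')|\le r\,\mathbb E|H-h| . \tag{2}$$

These bounds concern the identities of the winners and involve the matroid only through its rank. Appendix B gives the proof.

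**Definition 5 (Projected statistics).** Prespecify integers $1\le\ell\le\min(m,n-1)$, $0\le h\le b$ and $c\ge1$. With $H\sim\mathrm{Bin}(b,\ell/m)$, put

$$\rho=\frac\ell n,\qquad D=r\,\mathbb E(h-H)_+,\qquad \kappa=1+\frac{2\rho^{c+1}}{(1-\rho)c},$$

$$\widehat V_t=\kappa\,\frac m\ell\,\Big(c+D+|\bar C_h(B)\cap T_t|\Big). \tag{3}$$

The statistic of a test item with score $t$ is $\widehat V_t/m$.

**Algorithm 1 (poolBH).**

1. Run $C_h$ on the calibration pool and record its losers.
2. Compute $\widehat V_t$ at each test score $t$.
3. *Deterministic version.* Return the largest set $A\cap T_t$ with $\widehat V_t\le\alpha R_t$, or $\varnothing$ if there is none. This is the BH procedure at level $\alpha$, applied to the statistics of Definition 5.
4. *Randomized version.* Alternatively, put $w_t=\min\{1,\alpha R_t/\widehat V_t\}$ and choose a test score $t$ maximizing $w_t(R_t-\widehat V_t)_+$. Return $A\cap T_t$ with probability $w_t$, and $\varnothing$ otherwise.

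**Theorem 6 (Finite-sample FDR control).** *Under Assumption 1, for every target of type $(b,r)$ and all parameters in Definition 5,*

$$\mathbb E\sup_t\frac{V_t}{\widehat V_t}\le1 .$$

*Both versions of Algorithm 1 satisfy $\mathrm{FDR}\le\alpha$. If $n>m$, then every regular rule also satisfies, for each integer $s\ge1$,*

$$\mathbb P\big(\exists t:\ V_t\ge|\bar C(B)\cap T_t|+s\big)\le2(m/n)^s. \tag{4}$$

The proof is in Appendix C. When $n>m$, taking $\ell=m$ and $h=b$ gives $D=0$. The procedure then needs only the scores and the list of calibration winners. Neither the rule nor a bound on its number of winners has to be known.

For example, take $m=\ell=1000$, $n=1200$, $h=b$ and $c=16$. Then $\kappa<1.034$, so for every regular competition one may run BH on

$$\frac{1.034}{1000}\Big(16+\#\{\text{calibration losers with a higher score}\}\Big).$$

By (4), with probability at least $0.95$, test losers exceed calibration losers by at most 20 at every cutoff.

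### 4.3 Power of poolBH

Define

$$\Delta=\frac{(m-n)_+}{nb},\qquad k_0=k\min\Big\{1,\frac nm\Big\},\qquad \varepsilon=\sqrt{\frac{\log k_0}{k_0}} .$$

For the default tuning, first discard calibration items until $n\le m$. Then take $\ell=\lfloor(1-\varepsilon)n\rfloor$ and $c=\lceil\varepsilon k_0\rceil$, and let $h$ be an integer median of $\mathrm{Bin}(b,n/m)$.

**Theorem 7 (Uniform oracle inequality).** *Suppose the items are iid, the target has type $(b,r)$, $k\le m$ and $k_0\ge100$. There is a constant $K_\alpha$, depending only on $\alpha$, such that under the default tuning the randomized version satisfies*

$$\mathrm{Power}\ge\mathrm{OPT}(\alpha)-K_\alpha(\sqrt\Delta+\varepsilon).$$

*For every $\alpha'\in(0,\alpha)$, the deterministic version satisfies*

$$\mathrm{Power}\ge\mathrm{OPT}(\alpha')-\frac{K_\alpha(\sqrt\Delta+\varepsilon)}{\alpha-\alpha'}.$$

Appendix D gives the proof. For $n\ge m$, the randomized version loses $O(\sqrt{\log k/k})$ for every regular rule. For top-$k$ selection, its loss vanishes whenever $k\to\infty$ and $nk/m\to\infty$. The population and the fraction $k/m$ may vary with the sample size, and no stable boundary is assumed.

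### 4.4 How large must the calibration pool be?

Consider case (M) with a matroid determined by the features. A *procedure* may know the matroid, use all calibration features and outcomes and all test features, randomize, and return any subset of $A$. It is *valid* if its FDR is at most $\alpha$ for every iid population $P$. The minimax power loss is

$$\mathcal R(n,m,b,r)=\sup_{\mathcal M,S}\ \inf_{\text{valid procedures}}\ \sup_P\ \big(\mathrm{OPT}(\alpha)-\mathrm{Power}\big)_+ ,$$

where $\mathcal M$ ranges over matroids of rank at most $r$.

**Theorem 8 (Sharp calibration threshold).** *Fix $\alpha$. Along any sequence with $k=br\to\infty$ and $k/m\to0$,*

$$\mathcal R(n,m,b,r)\to0\qquad\Longleftrightarrow\qquad\frac{(m-n)_+}{nb}\to0 .$$

*When the right side holds, randomized poolBH attains vanishing loss. This direction needs only $k\to\infty$ and $k\le m$, and it also covers case (G).*

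Thus a vanishing calibration fraction suffices exactly when the calibration size is large compared with $m/b$. The total number of winners is not what matters. For bounded $b$, the condition is $n\ge(1-o(1))m$, however many winners there are.

The next result shows that size monotonicity cannot simply be dropped.

**Proposition 9 (Pareto fronts).** *Let $C$ select the Pareto front of two outcomes, and put $k=m$. This rule is substitutable but not size monotone. If $m\to\infty$ and $n/m$ is bounded, every valid procedure has worst-case power loss bounded away from zero.*

Both results are proved in Appendix E.

## 5 Limitations

Validity requires joint exchangeability. The power results require iid data, compare with cutoffs of the given score, and are uninformative for bounded $k$. The guarantee at exactly $\mathrm{OPT}(\alpha)$ uses randomized abstention.

Theorem 8 identifies when the loss vanishes, but we do not prove that the rate in Theorem 7 is optimal. Its lower bound assumes $k/m\to0$ and is a worst case over matroids, so particular matroids may need less calibration. Regularity is a sufficient condition, and we do not characterize all rules that can be calibrated. We report no experiments.

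## 6 Conclusion

One exchangeable calibration pool gives finite-sample FDR control for substitutable, size-monotone competitions. With iid data and many winners, a calibration pool as large as the test pool also gives nearly oracle power. For matroid unions with $k\to\infty$ and $k/m\to0$, the quantity $(m-n)_+/(nb)$ determines whether a smaller pool can do the same.

## A The Ballot Inequality

We use the inequality of Harris (1960): two nondecreasing functions of independent Bernoulli variables have nonnegative covariance.

*Proof of Theorem 3.* **Monotone increments.** List $U=\{u_1,\dots,u_N\}$ in decreasing score order, and define

$$\xi_j(I)=\mathbf 1\{u_j\in\bar C(I)\}-\mathbf 1\{u_j\in\bar C(U\setminus I)\}\quad(j\le N),$$

$$\xi_{N+1}(I)=|C(I)|-|C(U\setminus I)|.$$

Substitutability makes $\xi_1,\dots,\xi_N$ nondecreasing in $I$. Size monotonicity does the same for $\xi_{N+1}$. Each $\xi_j$ changes sign under complementation, and

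$$\sum_{j=1}^{N+1}\xi_j=|I|-|U\setminus I|=:\Sigma .$$

Let $\tau$ be the first $j\le N$ with $\xi_1+\dots+\xi_j\ge s$, or $\infty$ if there is none. Then $\tau$ is nonincreasing in $I$, and $\{\Gamma\ge s\}=\{\tau<\infty\}$.

**Interpolation.** Let $\mathbb P_\theta(I)\propto e^{\theta\Sigma(I)}$. This is a product measure, and $\frac{d}{d\theta}\mathbb E_\theta f=\mathrm{Cov}_\theta(f,\Sigma)$. The law in (a) is $\mathbb P_{-a}$, where $a>0$ and $e^{-2a}=p/(1-p)$.

The means $\mu_j(\theta)=\mathbb E_\theta\xi_j$ are odd in $\theta$ by complementation, and nondecreasing by the Harris inequality. Hence, for $|\theta|\le a$,

$$\int_\theta^a\mu_j(u)\,du=\int_{|\theta|}^a\mu_j(u)\,du\ge0 .$$

It follows that the weights

$$\omega_j(\theta)=\exp\Big\{(a-\theta)s-\sum_{i\le j}\int_\theta^a\mu_i(u)\,du\Big\},\qquad\omega_\infty=0,$$

are nonincreasing in $j$. Therefore $\omega_\tau(\theta)\mathbf 1\{\tau<j\}$ is a nondecreasing function of $I$ for every $j$.

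Put $\Phi(\theta)=\mathbb E_\theta\,\omega_\tau(\theta)$. Differentiate, and use $\sum_{i\le\tau}\xi_i\ge s$ on $\{\tau<\infty\}$:

$$\begin{aligned}
\Phi'(\theta)&=\mathbb E_\theta\Big[\omega_\tau\Big(\Sigma-\mathbb E_\theta\Sigma-s+\sum_{i\le\tau}\mu_i\Big);\ \tau<\infty\Big]\\
&\ge\mathbb E_\theta\Big[\omega_\tau\sum_{j>\tau}(\xi_j-\mu_j)\Big]
=\sum_{j=1}^{N+1}\mathrm{Cov}_\theta\big(\xi_j,\ \omega_\tau\mathbf 1\{\tau<j\}\big)\ \ge\ 0 .
\end{aligned}$$

The last step is again the Harris inequality. Since each $\mu_i$ is odd,

$$e^{2as}\,\mathbb P_{-a}(\tau<\infty)=\Phi(-a)\le\Phi(a)=\mathbb P_a(\tau<\infty)\le1 .$$

This proves (a).

**Fixed sizes.** Take $p=\ell/(\ell+n)$. The event $\{\Gamma\ge s\}$ is increasing, so its probability given $|I|=j$ is nondecreasing in $j$. A binomial variable with integer mean has that mean as a median (Kaas & Buhrman, 1980), so $\mathbb P(|I|\ge\ell)\ge1/2$. Thus

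$$\tfrac12\,\mathbb P(\Gamma\ge s\mid|I|=\ell)\le\mathbb P(\Gamma\ge s)\le(\ell/n)^s. \qquad\square$$

## B Projection Between Pool Sizes

Write $\lambda=\ell/m$. Let $\mathrm{rk}$ and $\mathrm{rk}_h$ be the rank functions of $\mathcal M$ and $\mathcal M^{(h)}$.

**Lemma 10.** *Let $Q\subseteq A$ be the union of $b$ disjoint independent sets $Q_1,\dots,Q_b$ of a matroid. Let $\psi$ be the rank function of its $h$-fold union. Then*

$$\mathbb E\,\psi(A'\cap Q)\ge\frac{|Q|}b\,\mathbb E\min(h,H).$$

*Proof.* The average of a submodular function over all $j$-subsets is concave in $j$. We use this twice.

First, by Jensen's inequality, replacing $A'$ by an independent Bernoulli($\lambda$) sample can only decrease the expectation.

Second, a concave function lies above its chord. Conditional on the sample outside $Q_i$, we may therefore replace the sample inside $Q_i$ by all of $Q_i$ with probability $\lambda$ and by $\varnothing$ otherwise. This again can only decrease the expectation. Do so for each $i$ in turn.

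Now $H$ whole sets are present. Retain $\min(h,H)$ of them uniformly at random. Their union is independent in the $h$-fold union, and each $Q_i$ is retained with probability $\mathbb E\min(h,H)/b$. $\square$

*Proof of Theorem 4.* **Case (G).** For $h=0$, the left sides of (1) and (2) are zero and at most $\lambda r$, respectively. For $h=1$, substitutability gives $C(A)\cap A'\subseteq C(A')$, so the left side of (2) is zero. Size monotonicity gives

$$|C(A')\setminus C(A)|=|C(A')|-|C(A)\cap A'|\le|C(A)\setminus A'| .$$

The last term has mean at most $r(1-\lambda)=r\,\mathbb E(1-H)_+$.

**Case (M): a chain of tight sets.** By Edmonds (1965), a set $I$ is independent in $\mathcal M^{(b)}$ exactly when $|J|\le b\,\mathrm{rk}(J)$ for all $J\subseteq I$.

List $A=\{z_1,\dots,z_m\}$ in decreasing outcome order, and put $I_j=C(A)\cap\{z_1,\dots,z_j\}$. Call $J\subseteq I_j$ *tight* if $|J|=b\,\mathrm{rk}(J)$. By submodularity, unions of tight sets are tight. Let $J_j$ be the largest tight subset of $I_j$. Then $\varnothing=J_0\subseteq J_1\subseteq\dots\subseteq J_m$.

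If $z_j$ is a loser, some $J\subseteq I_{j-1}$ satisfies

$$|J|+1>b\,\mathrm{rk}(J\cup\{z_j\})\ge b\,\mathrm{rk}(J)\ge|J|.$$

So $J$ is tight and spans $z_j$. In particular, $z_j\in\mathrm{span}(J_{j-1})$.

Partition $C(A)$ into independent sets $Q_1,\dots,Q_b$. By counting, each $Q_i$ meets each tight set in a basis of that set. Put

$$L_j=J_j\setminus J_{j-1},\qquad d_j=\mathrm{rk}(J_j)-\mathrm{rk}(J_{j-1}).$$

Then $|L_j|=bd_j$, and the sets $Q_i\cap L_j$ are independent in the contraction $\mathcal M/J_{j-1}$. Let $\psi_j$ be the rank of $A'\cap L_j$ in $(\mathcal M/J_{j-1})^{(h)}$. Lemma 10 gives

$$\mathbb E\psi_j\ge d_j\,\mathbb E\min(h,H). \tag{5}$$

**Counting the wrong winners.** Let $W=C_h(A')\setminus C(A)$, and define

$$Z_j=A'\cap\Big(J_j\cup\big(\bar C(A)\cap\{z_1,\dots,z_j\}\big)\Big)\subseteq\mathrm{span}(J_j).$$

We follow $\mathrm{rk}_h(Z_j)$ as $j$ increases.

- Suppose $z_j$ is a loser in $A$, so that $L_j=\varnothing$. If $z_j\in W$, then it is not spanned in $\mathcal M^{(h)}$ by its predecessors in $A'$. These include $Z_{j-1}$, so the rank increases by one.
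- Suppose $z_j$ is a winner in $A$. Then $Z_j=Z_{j-1}\cup(A'\cap L_j)$. An independent subset of $\mathrm{span}(J_{j-1})$ together with an independent set of $\mathcal M/J_{j-1}$ is independent in $\mathcal M$. Applying this to each of the $h$ parts shows that the rank increases by at least $\psi_j$.

Summing these increments gives

$$|W|+\sum_j\psi_j\le\mathrm{rk}_h(Z_m)\le h\,\mathrm{rk}(J_m)=h\sum_jd_j .$$

Take expectations and use (5) and $\sum_jd_j\le r$. This proves (1).

**The reverse direction.** Lemma 10 with $Q=C(A)$ gives $\mathbb E|C_h(A')|\ge(|C(A)|/b)\,\mathbb E\min(h,H)$. The left side of (2) therefore satisfies

$$\lambda|C(A)|-\mathbb E|C_h(A')|+\mathbb E|W|\le\frac{|C(A)|}b\,\mathbb E(H-h)_++r\,\mathbb E(h-H)_+\le r\,\mathbb E|H-h|. \qquad\square$$

## C Finite-Sample FDR Control

*Proof of Theorem 6.* Let $A'$ be an auxiliary uniform $\ell$-subset of $A$. By exchangeability, $A'$ is a uniform $\ell$-subset of $U=A'\cup B$ conditional on $U$. Let $\Gamma$ be the statistic of Theorem 3 for this split and the regular rule $C_h$. Theorem 3(b) gives $\mathbb P(\Gamma\ge s)\le2\rho^s$. The same argument with $\ell=m$ and the rule $C$ proves (4).

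Put $\bar\Gamma=\mathbb E[\Gamma\mid A,B]$ and $\Xi=(\bar\Gamma-c)_+$. By Jensen's inequality,

$$\mathbb E\,\Xi\le\sum_{s>c}2\rho^s=(\kappa-1)c . \tag{6}$$

A loser of $A$ that lies in $A'$ belongs either to $\bar C_h(A')$ or to $C_h(A')\setminus C(A)$. Average over $A'$ and apply (1). Simultaneously for all $t$,

$$\frac\ell m V_t\le\mathbb E\big[|\bar C_h(A')\cap T_t|\ \big|\ A,B\big]+D\le|\bar C_h(B)\cap T_t|+D+c+\Xi .$$

Consequently,

$$\frac{V_t}{\widehat V_t}\le\frac{1+\Xi/c}\kappa,\qquad V_t\le\widehat V_t+\frac m\ell\,\Xi . \tag{7}$$

The first inequality and (6) give $\mathbb E\sup_tV_t/\widehat V_t\le1$.

Each version of the algorithm either abstains, or returns a set $A\cap T_t$ with a probability $w$ satisfying $w\widehat V_t\le\alpha R_t$. Given the data, its expected false discovery proportion is at most $wV_t/R_t\le\alpha\sup_tV_t/\widehat V_t$. Taking expectations finishes the proof. $\square$

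## D Power

*Proof of Theorem 7.* Put $\lambda=n/m\le1$ and $\eta=\sqrt\Delta+\varepsilon$. Implicit constants depend only on $\alpha$. We may assume $\Delta\le1$, since otherwise the claims hold with any $K_\alpha\ge1$.

**Tuning.** We have $n\ge k_0$ and $k_0^{-1/2}\le\varepsilon\le1/4$. Hence

$$1-2\varepsilon\le\rho\le1-\varepsilon,\qquad\rho^c\le\frac1{k_0},\qquad\kappa-1\le\frac2{k_0\log k_0},\qquad\frac c\lambda\le2\varepsilon k .$$

So $\kappa/\rho=1+O(\varepsilon)$, and (6) gives $(m/\ell)\,\mathbb E\Xi=O(k\varepsilon)$.

Let $H_0\sim\mathrm{Bin}(b,\lambda)$. A median minimizes mean absolute deviation, so

$$r\,\mathbb E|H_0-h|\le r\sqrt{b\lambda(1-\lambda)}=k_0\sqrt\Delta . \tag{8}$$

Couple $H\le H_0$. Then $D\le k_0\sqrt\Delta+k(n-\ell)/m\le k_0(\sqrt\Delta+2\varepsilon)$.

**An oracle cutoff.** Fix a deterministic $t$ with FDR at most $\alpha'\le\alpha$, and drop it from the notation. Put $\nu=\mathbb ER$ and $\mu=\mathbb E(R-V)\le k$. Since $R$ is binomial, $\mathbb P(R=0)\le e^{-\nu}$ and $\mathrm{Var}\,R\le\nu$. Thus

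$$\nu(1-\alpha'-e^{-\nu})\le\nu\,\mathbb E\Big[\frac{R-V}R;\,R>0\Big]\le\mu+\mathbb E|R-\nu| .$$

This gives $(1-\alpha')\nu\le\mu+2\sqrt\nu$. Hence

$$\nu=O(k),\qquad(1-\alpha')\nu-\mu\le O(\sqrt k). \tag{9}$$

**Its calibration estimate.** Let $F=|\bar C_h(B)\cap T_t|/\lambda$. The pool $B$ has the law of a uniform $n$-subset of $A$. So (2), applied with subsample size $n$, and (8) give

$$\mathbb EF\le\nu-\mu+k\sqrt\Delta . \tag{10}$$

Likewise, (1) gives $\mathbb E|C_h(B)|\le k_0(1+\sqrt\Delta)\le2k_0$.

By regularity, deleting a loser leaves the set of winners unchanged. Deleting a winner removes that winner and adds at most one other. The Efron–Stein inequality states that $\mathrm{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th independent variable (Boucheron et al., 2013, Section 3.1). Taking $f_i$ to be the value after deleting item $i$ yields

$$\mathrm{Var}\,|C_h(B)\cap T_t|\le\mathbb E|C_h(B)|\le2k_0 .$$

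Also $\mathrm{Var}\,|B\cap T_t|\le\lambda\nu$. Hence $F$ has standard deviation $O(k/\sqrt{k_0})=O(k\varepsilon)$.

By (3), $\widehat V=(\kappa/\rho)\{F+(c+D)/\lambda\}$. So $\widehat V\ge F$ and $\mathbb E(\widehat V-F)=O(k\eta)$. Combining this with (9), (10) and the variance bounds gives

$$\mathbb E\widehat V\le\nu-\mu+O(k\eta),\qquad\mathbb E(\widehat V-\alpha'R)_+=O(k\eta). \tag{11}$$

If $R\ge1$, moving $t$ up to the lowest test score in $T_t$ preserves $R$ and does not increase $\widehat V$. Both versions of the algorithm can therefore be compared with this cutoff.

**Deterministic version.** If $\widehat V\le\alpha R$, the output contains $A\cap T_t$. Otherwise $R\le(\widehat V-\alpha'R)/(\alpha-\alpha')$. By (11), the expected number of selected winners is at least $\mu-O(k\eta)/(\alpha-\alpha')$.

**Randomized version.** Take $\alpha'=\alpha$. By the second inequality in (7) and the maximizing choice of cutoff, the expected number of selected winners is at least

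$$\mathbb E\big[w(R-\widehat V)_+\big]-\frac m\ell\,\mathbb E\Xi .$$

Since $(1-w)R\le(\widehat V-\alpha R)_+/\alpha$,

$$w(R-\widehat V)_+\ge R-\widehat V-(\widehat V-\alpha R)_+/\alpha .$$

By (11), the expected number of selected winners is at least $\mu-O(k\eta)$.

In both cases, divide by $k$ and take the supremum over $t$. $\square$

## E The Calibration Threshold

Put $\lambda=\min(1,n/m)$. Then

$$1/\lambda=1+b\Delta,\qquad1/k_0=1/k+\Delta/r .$$

If $k\to\infty$ and $\Delta\to0$, then $k_0\to\infty$. Theorems 6 and 7 therefore prove the positive direction of Theorem 8.

For the converse, pass to a subsequence on which $\Delta$ is bounded away from zero. Then $\lambda$ is bounded away from one and $\lambda b$ is bounded. After passing to a further subsequence, either $r$ is bounded or $r\to\infty$.

Below, the *data* are the calibration items and the test features.

### E.1 Bounded rank, and Pareto fronts

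**Lemma 11 (Forced abstention).** *Let $P,P'$ be sequences of populations, and fix $a\in(\alpha,1)$. Suppose that under $P'$, for data outside an event of probability $o(1)$, each test item loses with conditional probability at least $a-o(1)$. Suppose also that the likelihood ratio $dP'/dP$ of the data has bounded second moment under $P$. Then every valid procedure returns $\varnothing$ with $P$-probability bounded away from zero.*

*Proof.* Validity gives $aP'(\widehat{\mathcal S}\ne\varnothing)\le\alpha+o(1)$. By Cauchy–Schwarz, $P'(\widehat{\mathcal S}=\varnothing)^2\le O(1)\,P(\widehat{\mathcal S}=\varnothing)$. $\square$

*Proof of the converse when $r$ is bounded.* Here $k_0=\lambda br$ is bounded. Take the uniform matroid of rank $r$, so that $C$ selects the top $k$.

Give an item score 1 with probability $k/\{m(1-\alpha/2)\}$, and score 0 otherwise. Items with score 0 have outcome 1. Items with score 1 have outcome 0 with probability $a$, and outcome 2 otherwise. Let $P$ use $a=\alpha/2$, and let $P'$ use $a=(1+\alpha)/2$.

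Under $P$, selecting the items with score 1 has FDR tending to $\alpha/2$ and power tending to one.

Under $P'$, at least $m/2$ test items have score 0 with probability $1-o(1)$. On this event, each test item wins with conditional probability at most $\max\{1-a,2k/m\}$. The second moment of the likelihood ratio is $(1+O(k/m))^n=e^{O(k_0)}$.

By Lemma 11, every valid procedure has power bounded away from one under $P$. $\square$

*Proof of Proposition 9.* A dominated item stays dominated, so the rule is substitutable. One new item can dominate the whole front, so it is not size monotone.

Take constant features. Let the outcome be $(2,2)$ with probability $x/m$, and otherwise $(u,1-u)$ with $u$ uniform on $[0,1]$. Given the data, each test item wins with probability $e^{-x}+o(1)$. Define $P$ by $1-e^{-x}=\alpha/2$, and $P'$ by $1-e^{-x}=(1+\alpha)/2$.

The second moment of the likelihood ratio is $e^{O(n/m)}$, so Lemma 11 applies. Under $P$, selecting everything has FDR below $\alpha$ for large $m$ and power $1-\alpha/2+o(1)$. Every procedure has power at most $(1-\alpha/2)P(\widehat{\mathcal S}\ne\varnothing)+o(1)$. $\square$

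### E.2 Growing rank

We hide a set $\Omega$ of labels that never receive high outcomes. Certain high-scoring items win or lose according to whether the remaining labels span the matroid. The calibration pool will be too small to reveal which case holds.

**Constants.** Choose an integer $g\ge4$ such that $\gamma=1/g$ satisfies $\lambda\le(1-2\gamma)(1-3\gamma)$ along the subsequence. For a constant $u$, put

$$v=ub,\qquad L=\Big\lceil\exp\frac{\lambda v+3}{1-3\gamma}\Big\rceil .$$

Both $\lambda v$ and $L$ are bounded. Let $\vartheta=\mathbb P\{\mathrm{Bin}(m,v/m)<b\}$. Markov's inequality gives $\vartheta\le\gamma^{-b}e^{-(1-\gamma)v}$. Also $L\le2e^{(1-2\gamma)v+12}$. We may therefore fix $u$ so large that, for every $b\ge1$,

$$L\vartheta\le2\exp\{12+b(\log g-\gamma u)\}\le\gamma/2 . \tag{12}$$

For a small constant $\sigma>0$, chosen below, put

$$d=\lfloor\sigma r\rfloor,\qquad y=gd,\qquad G=Ly,\qquad r_2=G-y-d,\qquad r_1=r-r_2 .$$

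Note that $d\to\infty$ and $r_2\le Lg\sigma r$.

**A large separated family.** Let $\mathcal F$ be a maximal family of $y$-subsets of $[G]$ such that $|\Omega\setminus\Omega'|\ge3d$ for distinct members. Each member excludes at most $2^y(eG/3d)^{3d}$ sets. Since $\binom Gy\ge L^y$ and $x\log(e/x)\le1$,

$$\log|\mathcal F|\ge y\{(1-3\gamma)\log L-\log2-1\}\ge y(\lambda v+1). \tag{13}$$

The complements $F_\Omega=[G]\setminus\Omega$ have size $r_2+d$. Distinct complements share at most $r_2-2d$ elements.

**The matroid.** Some members of $\mathcal F$ will be declared *marked*. On $[G]$ together with further elements called *probes*, declare $I$ independent if

$$|I|\le r_2\qquad\text{and}\qquad|I\cap F_\Omega|\le r_2-d\ \text{ for every marked }\Omega .$$

To check the exchange axiom, let $I,I'$ be independent with $|I|<|I'|$. At most one marked constraint is tight for $I$, because two would force $|I|\ge2(r_2-d)-(r_2-2d)=r_2$. If none is tight, add any element of $I'\setminus I$. If the constraint for $\Omega$ is tight, then $|I'\setminus F_\Omega|>|I\setminus F_\Omega|$, so we can add an element outside $F_\Omega$.

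This matroid has two properties.

- If $\Omega$ is marked, any independent subset of $F_\Omega$ stays independent after adding $d$ probes.
- If $\Omega$ is unmarked, any $r_2$ elements of $F_\Omega$ form a basis.

Items come in three kinds, visible from their features: *plain* items, probes, and *blockers* with a label in $[G]$. Blockers with the same label are parallel copies of that element. Let $\mathcal M$ be the direct sum of the matroid above and the uniform matroid of rank $r_1$ on plain items. Its rank is $r$.

**The populations.** Put

$$k_1=br_1,\qquad s=bd/2,\qquad N=\frac{k_1+\alpha s/2}{1-\alpha},\qquad\pi=\frac{vG}{m-N-s}.$$

Since $vG=O(k)$, we have $\pi\to0$.

Under $P_\Omega$, an item is plain with probability $N/m$ and a probe with probability $s/m$. These items have score 1 and outcome 1. Every other item is a blocker with a uniform label and score 0. A blocker whose label is outside $\Omega$ is *high*, with outcome 2, with probability $\pi$. All remaining blockers have outcome 0.

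Pass to a subsequence on which the limits

$$a=\lim\Big(1-\frac{k_1}N\Big)=\lim\alpha\Big(1+\frac s{2N}\Big),\qquad\beta=\lim\frac{k_1+s}k$$

exist. We have $a>\alpha$. As $\sigma\downarrow0$, $a$ tends to $\alpha$ and $\beta$ tends to one. Fix $\sigma$ small enough that $r_1>0$ and $\alpha<a<\beta\le1$.

**Marked $\Omega$.** With probability $1-o(1)$, the test pool has at most $bd$ probes. All of them then win, since each of the $b$ independent sets of high blockers has room for $d$ probes. Selecting the items with score 1 has limiting FDR

$$\lim\frac{N-k_1}{N+s}=\lim\alpha\,\frac{N+s/2}{N+s}<\alpha$$

and limiting power $\beta$. Hence $\mathrm{OPT}(\alpha)\ge\beta-o(1)$.

**Unmarked $\Omega$.** Each label in $F_\Omega$ has $\mathrm{Bin}(m,v/m)$ high test blockers. By (12), the number of these labels with fewer than $b$ high test blockers has mean at most $d/2$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so its variance is also at most $d/2$.

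With probability $1-o(1)$, this number is at most $d$. At least $r_2$ labels in $F_\Omega$ then have $b$ high blockers each. These fill the whole capacity $br_2$, so every winner is a plain item or a high blocker.

**The data do not reveal the marking.** Let $\Lambda_\Omega$ be the likelihood ratio of the data under $P_\Omega$ with respect to $P_\varnothing$. It does not depend on the marking. If $n_\Omega$ counts calibration blockers with labels in $\Omega$, then

$$\Lambda_\Omega\le(1-\pi)^{-n_\Omega}.$$

The count $n_\Omega$ is binomial with mean $\lambda vy/\pi$. So $-n_\Omega\log(1-\pi)$ has mean $\lambda vy+o(y)$ and variance $o(y)$. Put

$$\widetilde\Lambda_\Omega=\Lambda_\Omega\,\mathbf 1\{\Lambda_\Omega\le e^{y(\lambda v+1/2)}\}.$$

Chebyshev's inequality gives $\|\Lambda_\Omega-\widetilde\Lambda_\Omega\|_1=o(1)$ uniformly in $\Omega$, where norms are taken under $P_\varnothing$.

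For independent uniform signs $\zeta_\Omega$, inequality (13) gives

$$\mathbb E_\zeta\Big\|\frac1{|\mathcal F|}\sum_\Omega\zeta_\Omega\widetilde\Lambda_\Omega\Big\|_2^2\le\frac{e^{y(\lambda v+1/2)}}{|\mathcal F|}\le e^{-y/2}.$$

Some choice of signs therefore makes $\big\||\mathcal F|^{-1}\sum_\Omega\zeta_\Omega\Lambda_\Omega\big\|_1=o(1)$. Mark the sets with positive sign. Integrating the signed sum shows that the marked fraction tends to $1/2$. It follows that the laws of the data under the uniform marked mixture and the uniform unmarked mixture are $o(1)$ apart in total variation.

**The loss of power.** Fix any valid procedure for this matroid. Let $E_1$ be the event that its output is nonempty and contains at most $\sqrt{km}$ blockers. Let $E_2$ be the event that it contains more than $\sqrt{km}$ blockers. Write $q_1,q_2$ for their probabilities under the marked mixture. Under the unmarked mixture these probabilities change by $o(1)$.

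First let $\Omega$ be unmarked, and condition on the data. By symmetry, each plain item wins with probability $1-a+o_P(1)$. Each blocker is high with probability at most $\pi$. Outside an event of probability $o(1)$ there are no other winners. On $E_2$, plain items form an $o_P(1)$ fraction of the output. Validity therefore implies

$$aq_1+q_2\le\alpha+o(1). \tag{14}$$

Now let $\Omega$ be marked. Plain items and probes supply at most $(\beta+o_P(1))k$ winners. At most $b$ blockers with a given label win, and test blockers with the same label are exchangeable given the data.

Since $m/G\to\infty$, the expected number of labels with fewer than $m/(2G)$ test blockers is $o(G)$. These labels supply $o(bG)=o(k)$ winners in expectation. A blocker with any other label wins with conditional probability at most $2bG/m=O(k/m)$. On $E_1$, the selected blockers thus supply $o(k)$ winners in expectation.

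By (14) and $\beta\ge a$, the average power over marked $\Omega$ is at most

$$\beta q_1+q_2+o(1)\le\frac\beta a\,(aq_1+q_2)+o(1)\le\frac{\alpha\beta}a+o(1).$$

Some marked population therefore has power loss at least $\beta(1-\alpha/a)-o(1)$, which is bounded away from zero. This completes the proof of Theorem 8. $\square$
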